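# Triple-Differences with an Omitted Covariate: Sharp Bounds and the Limits of Differencing

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted triple-differences (DDD) estimators assume that all relevant covariates are observed. We allow an omitted covariate of arbitrary dimension, with bounded influence on the selection odds and on mean untreated trends, and assume parallel gaps only after conditioning on it. We derive the worst-case bias in closed form. The resulting interval is the sharp identified set when outcome changes are sufficiently dispersed. If the omitted covariate leaves the odds ratio between exposure and eligibility unchanged, the bias through the common trend is governed by the *product* of the two selection strengths. Bias through group-specific shocks enjoys no such reduction. We then study $k$-fold differences when the omitted covariate affects only the common trend and the main effects in selection, and determine the worst-case bias up to factors polynomial in $k$. If each selection log-odds varies by at most $\gamma$, the best number of differences is asymptotic to $2\pi/(\sqrt3\gamma)$ as $\gamma\to0$, and the smallest bias is $\exp\{-\pi^2/(3\gamma)+O(\log(1/\gamma))\}$. Finally, for exactly matched quadruples with shocks that depend only on observed covariates, we give a finite-sample test of a constant effect that needs no bound on the outcome.

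## 1 Introduction

Researchers often add a third difference because they distrust a difference-in-differences (DiD) comparison. The hope is that whatever contaminates the first comparison also contaminates a second one and can be subtracted. Formal theory gives this hope little support. Liu (2026) stresses that parallel gaps and parallel trends are non-nested, so DDD is not an automatic robustness check. That paper also shows that a common three-way fixed effects (3WFE) regression effectively omits all covariates, and proposes a matching estimator that adjusts for the observed ones. This leaves a basic question open. If a relevant covariate is unobserved, how wrong can DDD be, and is it less wrong than DiD?

We answer this question in a model where parallel gaps holds given observed covariates $X$ and an unobserved covariate $U$. Suppose $U$ changes the odds of exposure by at most a factor $\Gamma_G$ and the odds of eligibility by at most $\Gamma_S$, and let $t=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. In the leading case, $U$ does not change the odds ratio between exposure and eligibility. The worst-case bias is then exactly

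$$2\varepsilon_0\,t_Gt_S+\varepsilon_G\,t_S+\varepsilon_S\,t_G ,$$

where $\varepsilon_0,\varepsilon_G,\varepsilon_S$ bound how much $U$ moves the common trend, the exposure shock and the eligibility shock. Theorem 1 gives the formula for unrestricted selection interactions, and shows that no estimator can narrow the interval when outcome changes are sufficiently dispersed. The first term is the important one. Bounding the two DiD comparisons separately gives $2\varepsilon_0\min(t_G,t_S)$, whereas the true bound is a product. In the leading case, with confounding through the common trend only and no exposure shock, DDD has a smaller worst-case bias than DiD exactly when $\Gamma_S<9$.

It is tempting to conclude that each further difference multiplies the bias by another small factor. This is false. Theorem 2 treats any number $k$ of differences, with confounding through the common trend and no hidden selection interactions. For equal weak selection the bias first falls, reaches a positive minimum, and then grows exponentially. We determine the location of the minimum and its exponential rate.

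We also provide inference. The closed-form bound can be added to the confidence interval of Liu (2026). For exactly matched quadruples, Theorem 3 gives a finite-sample sensitivity analysis with the same product structure.

### 1.1 Related Literature and Contribution

This paper relates to three strands of literature. First, it adds to work on DDD designs (Gruber, 1994; Olden and Møen, 2022; Ortiz-Villavicencio and Sant'Anna, 2025; Liu, 2026), which assumes parallel gaps unconditionally or given observed covariates. A recent preprint (arXiv:2612.31778) obtains higher-order robustness to *estimated* nuisance functions when treatment requires several conditions. Our concern is a failure of identification.

Second, we build on sensitivity analysis. Our selection bounds follow Rosenbaum (1987). Yanagawa (1984) and Ding and VanderWeele (2016) bound the bias of a two-group comparison, and Chernozhukov et al. (2022) bound omitted-variable bias for general linear functionals by variance-type parameters. Manski and Pepper (2018) and Rambachan and Roth (2023) bound violations of parallel trends directly. The closest papers concern four-group contrasts. VanderWeele, Mukherjee and Chen (2012) give bias formulas for interactions and conditions under which the bias vanishes. Ye, Chen and Zhang (2022) study placebo samples. Keele et al. (2019) develop Rosenbaum-type bounds for matched DiD designs, and Theorem 3 shares their use of a paired analysis. Rosenbaum (2006) shows that comparing two treatments can cancel a bias common to both. To our knowledge, the sharp product bound and the characterization for $k$-fold differences are new.

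Third, our proofs use classical tools. The constant $t=\tanh(\tfrac14\log\Gamma)$ is the contraction coefficient of Birkhoff (1957), and it gives the sharp total variation bound for two measures (see Cohen and Fausti, 2023). We prove a four-measure analogue. Theorem 2 uses a Bernstein-type interpolation formula (Boas, 1954, Chapter 11) in one coordinate at a time.

Section 2 presents the model and the identified set. Section 3 compares DiD, DDD and higher differences. Section 4 covers inference, Section 5 gives an illustration, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setup, Estimand, and Identification

### 2.1 Motivating Example

Cai (2016) studies an insurance program offered to tobacco households in one county. Liu (2026) reanalyzes it by matching on household size and on the age and education of the household head. Land quality is not among these covariates. It may differ across counties, influence the choice to grow tobacco, and shift the trend in saving. It may also change how households respond to county or industry shocks. These channels turn out to contribute very differently to the bias.

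### 2.2 Econometric Setup

Let $G\in\{0,1\}$ denote exposure and $S\in\{0,1\}$ eligibility. A unit is treated if $GS=1$. Fix one pre-treatment and one post-treatment period, and assume no anticipation. Let $\Delta Y(1)$ and $\Delta Y(0)$ be the integrable potential outcome changes between them. We observe $(X,G,S,\Delta Y)$ with $\Delta Y=\Delta Y(GS)$. The parameter of interest is

$$\tau=\mathbb E[\Delta Y(1)-\Delta Y(0)\mid G=S=1].$$

With $\mu_{gs}(x)=\mathbb E[\Delta Y\mid G=g,S=s,X=x]$, covariate-adjusted DDD estimators target

$$\tau^{DDD}=\mathbb E[\mu_{11}(X)-\mu_{10}(X)-\mu_{01}(X)+\mu_{00}(X)\mid G=S=1].$$

The unobserved covariate $U$ takes values in any standard Borel space. Write $p_{gs}(x,u)=P(G=g,S=s\mid X=x,U=u)$.

**Assumption 1** (Overlap). For all $(g,s)$, $P(G=g,S=s\mid X)$ is bounded away from zero and $p_{gs}(X,U)>0$.

**Assumption 2** (Parallel Gaps Given $X$ and $U$). For some functions $m_0,m_G,m_S$,

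$$\nu_{gs}(x,u):=\mathbb E[\Delta Y(0)\mid G=g,S=s,X=x,U=u]=m_0(x,u)+(g-\tfrac12)m_G(x,u)+(s-\tfrac12)m_S(x,u).$$

This is equivalent to $\nu_{11}-\nu_{10}-\nu_{01}+\nu_{00}=0$. We call $m_0$ the common trend, $m_G$ the exposure shock and $m_S$ the eligibility shock. Selection is described, without loss of generality, by

$$\theta_G=\tfrac12\log\frac{p_{11}p_{10}}{p_{01}p_{00}},\qquad \theta_S=\tfrac12\log\frac{p_{11}p_{01}}{p_{10}p_{00}},\qquad \theta_{GS}=\tfrac12\log\frac{p_{11}p_{00}}{p_{10}p_{01}}.$$

The first two are the average log-odds of exposure and of eligibility. The third is half the log odds ratio between them. Let $\operatorname{osc}f=\sup_uf(x,u)-\inf_uf(x,u)$.

**Assumption 3** (Bounded Influence). For almost every $x$:

1. $\operatorname{osc}\theta_j\le\gamma_j=\log\Gamma_j$ for $j\in\{G,S,GS\}$;
2. $\operatorname{osc}m_j\le\varepsilon_j$ for $j\in\{0,G,S\}$.

The levels of the shocks and the treatment effects are unrestricted. The case $\Gamma_{GS}=1$ holds, for example, when $G$ and $S$ are independent given $(X,U)$. It does not require that they be independent given $X$ alone.

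### 2.3 Identification

Let $t_j=\tanh(\gamma_j/4)$ and define

$$\rho_G=\frac{t_G+t_St_{GS}}{1+t_Gt_St_{GS}},\qquad \rho_S=\frac{t_S+t_Gt_{GS}}{1+t_Gt_St_{GS}},\qquad \rho_{GS}=\frac{t_{GS}+t_Gt_S}{1+t_Gt_St_{GS}}.$$

The *dispersion* of a subgroup at $x$ is the conditional mean absolute deviation of $\Delta Y$ about its conditional median.

**Theorem 1.** Let $W=2\varepsilon_0\,\rho_{GS}+\varepsilon_G\,\rho_S+\varepsilon_S\,\rho_G$.

**(I)** Under Assumptions 1–3, $|\tau^{DDD}-\tau|\le W$, and some distribution attains equality.

**(II)** Fix an observed distribution with overlap in which each untreated subgroup has dispersion at least $\varepsilon_0+(\varepsilon_G+\varepsilon_S)/2$ at almost every $x$. Then the identified set for $\tau$ under Assumptions 1–3 is exactly $[\tau^{DDD}-W,\ \tau^{DDD}+W]$.

The worst case has four unobserved types, described by two signs. One sign drives exposure, the other drives eligibility, and their product drives the common trend. This single configuration maximizes all three terms of $W$ at once, for all parameter values. The dispersion condition ensures that the observed outcomes vary enough to conceal the assumed influence of $U$.

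**Remark 1.** The covariate-level 3WFE regression converges to the unadjusted DDD estimand (Liu, 2026, Lemma 2). Treating its covariates as $U$, Theorem 1(I) gives its exact worst-case bias. Theorem 1 also covers DiD with repeated cross sections and hidden compositional change: let $S$ indicate the later period and replace $\Delta Y$ by the outcome level.

## 3 Diagnosis of Empirical Practice

### 3.1 Adding a Third Difference

Let $\tau^{DiD}=\mathbb E[\mu_{11}(X)-\mu_{01}(X)\mid G=S=1]$. An exposure shock can make its bias arbitrarily large. We therefore compare the designs in the case that favors DiD, where there is no such shock.

**Corollary 1.** Over all distributions satisfying Assumptions 1–3 with $m_G\equiv0$,

$$\sup|\tau^{DiD}-\tau|=\Big(\varepsilon_0+\frac{\varepsilon_S}2\Big)\frac{t_G+t_{GS}}{1+t_Gt_{GS}},\qquad \sup|\tau^{DDD}-\tau|=2\varepsilon_0\rho_{GS}+\varepsilon_S\rho_G .$$

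If $\Gamma_{GS}=1$, $\varepsilon_S=0$, $\varepsilon_0>0$ and $\Gamma_G>1$, the second quantity equals $2t_S$ times the first. It is strictly smaller if and only if $\Gamma_S<9$.

So a third difference can help even when there is no exposure shock to remove. The comparison group should be chosen so that $U$ only weakly predicts eligibility. The gain is fragile in one direction: $t_{GS}$ enters the bound linearly, so hidden variation in the odds ratio receives no discount.

### 3.2 Adding Further Differences

Now let treatment require $k$ criteria $D=(D_1,\dots,D_k)\in\{0,1\}^k$ to hold together. Thus $k=1$ is DiD and $k=2$ is DDD. Define $\mu_d$, $\nu_d$, $\tau$ and overlap as before, and set

$$\tau^{(k)}=\mathbb E\Big[\sum_d(-1)^{k-|d|}\mu_d(X)\ \Big|\ D=(1,\dots,1)\Big],\qquad |d|=\sum_jd_j .$$

We consider the case most favorable to differencing.

**Assumption 4** (Common-Trend Confounding). Overlap holds, and

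$$\nu_d(x,u)=m_0(x,u)+\sum_{\emptyset\ne A\subsetneq\{1,\dots,k\}}m_A(x)\prod_{j\in A}d_j,$$

$$P(D=d\mid x,u)\propto\exp\Big(\kappa_d(x)+\sum_jd_j\theta_j(x,u)\Big),$$

where $\operatorname{osc}m_0\le\varepsilon$ and $\operatorname{osc}\theta_j\le\gamma_j$ with $\gamma_j>0$. The functions $m_A$ and $\kappa_d$ are unrestricted.

For a probability measure $P$ and a bounded function $\theta$, let $P^\theta(du)\propto e^{\theta(u)}P(du)$ be the tilted probability measure. Define

$$B(\gamma_1,\dots,\gamma_k)=\sup\ \sum_d(-1)^{k-|d|}\int m\,dP^{\sum_jd_j\theta_j},$$

where the supremum is over all $P$, all $\theta_j$ with $\operatorname{osc}\theta_j\le\gamma_j$, and all $m$ with values in $[0,1]$.

**Theorem 2.** **(I)** Under Assumption 4, the worst-case value of $|\tau^{(k)}-\tau|$ is $\varepsilon B$. If every untreated subgroup has dispersion at least $\varepsilon$ at almost every $x$, the identified set is exactly $[\tau^{(k)}-\varepsilon B,\ \tau^{(k)}+\varepsilon B]$.

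**(II)** For every $k\ge1$ and all $\gamma_1,\dots,\gamma_k>0$,

$$\frac{\Psi}{51k}\le B\le47k(k+1)\Psi,\qquad \Psi=\sup_{\omega>0}\ e^{-\pi\omega}\prod_{j=1}^k2\sin\frac{\min(\gamma_j\omega,\pi)}2 .$$

By Section 3.1, $B=t_1$ for $k=1$ and $B=2t_1t_2$ for $k=2$. The pattern suggests $2^{k-1}\prod_jt_j$, but this already fails at $k=3$. With all $\gamma_j=\gamma\to0$, it equals $\gamma^3/16$ to leading order. A single binary $U$ that drives all three criteria gives $\gamma^3/8$, because the logistic function has third derivative $-1/8$ at zero. The proof of (II) shows that such a binary $U$ is the worst case for every $k$, up to polynomial factors.

**Corollary 2.** Let $B_k(\gamma)=B(\gamma,\dots,\gamma)$ and $y=k\gamma/(2\pi)$. Then

$$\Psi=\exp\{-2\pi I(y)/\gamma\},\qquad I(y)=\arctan y-y\log\frac{2y}{\sqrt{1+y^2}}.$$

For fixed $\gamma$, $B_k(\gamma)$ diverges exponentially as $k\to\infty$. As $\gamma\to0$,

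$$\min_kB_k(\gamma)=\exp\Big\{-\frac{\pi^2}{3\gamma}+O\Big(\log\frac1\gamma\Big)\Big\},$$

and every minimizer $k_\gamma$ satisfies $\gamma k_\gamma\to2\pi/\sqrt3$.

Differencing can therefore reduce a bias of order $\gamma$ to one that is exponentially small in $1/\gamma$, but it cannot remove it. By Theorem 2(I), the limit concerns identification and applies to every estimator. It does not account for the sampling cost of using $2^k$ subgroups.

**Remark 2.** Suppose each $m_A$ may also depend on $u$, with oscillation at most $\varepsilon_A$, and put $\varepsilon_\emptyset=\varepsilon$. Its contribution to the bias is a $(k-|A|)$-fold difference among the subgroups with $d_j=1$ for $j\in A$. The worst-case bias then lies between the maximum and the sum, over $A$, of $\varepsilon_AB((\gamma_j)_{j\notin A})$. In particular, the lower bounds above persist.

## 4 Matched Triple-Differences: Inference

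### 4.1 Large-Sample Intervals

Suppose $(\widehat\tau-\tau^{DDD})/\widehat s\xrightarrow{d}\mathcal N(0,1)$. Liu (2026, Theorems 3 and 4) gives conditions for this to hold for the bias-corrected matching estimator. Those results concern the observed distribution, since parallel gaps has no testable content with two periods. Because $W$ is a known constant, the interval

$$\widehat\tau\pm\big(W+z_{1-\alpha/2}\,\widehat s\big)$$

covers $[\tau^{DDD}-W,\tau^{DDD}+W]$ with probability tending to $1-\alpha$.

### 4.2 A Finite-Sample Test

A distributional version of parallel gaps allows us to drop the outcome bounds altogether.

**Assumption 5** (Additive Shocks). For some functions $m_G$ and $m_S$ of $X$ alone, $\Delta Y(0)=R+Gm_G(X)+Sm_S(X)$, where $R$ is independent of $(G,S)$ given $(X,U)$.

The dependence of $R$ on $U$ is unrestricted, and $U$ may contain $R$. From a random sample, form disjoint quadruples using only $(X,G,S)$. Each quadruple has a common value of $X$ and one unit from each subgroup. To test $H_0:\Delta Y(1)=\Delta Y(0)+\tau_0$, let

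$$Z_i=\Delta Y_{i,11}-\Delta Y_{i,10}-\Delta Y_{i,01}+\Delta Y_{i,00}-\tau_0,\qquad T=\sum_iq_i\mathbb 1(Z_i>0).$$

The scores $q_i\ge0$ are functions of $|Z|=(|Z_1|,|Z_2|,\dots)$, with $q_i=0$ when $Z_i=0$. The sign and Wilcoxon statistics are examples.

**Theorem 3.** Under Assumptions 1, 3(1) and 5 and under $H_0$, conditionally on $|Z|$ and on all $(X,G,S)$, the statistic $T$ is stochastically no larger than $\sum_iq_i\xi_i$. Here the $\xi_i$ are independent Bernoulli variables with odds

$$\Lambda=\Gamma_{GS}^2\Big(\frac{\Gamma_G\Gamma_S+1}{\Gamma_G+\Gamma_S}\Big)^2 .$$

The statement fails for any smaller $\Lambda$.

One can therefore apply the paired analysis of Rosenbaum (1987) with parameter $\Lambda$. When $\Gamma_{GS}=1$, $\log\Lambda$ is $\gamma_G\gamma_S$ to leading order. The ratio in parentheses has the form of the amplification formula of Rosenbaum and Silber (2009). There it combines selection with the outcome, while here it combines two dimensions of selection.

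## 5 Empirical Illustration

Table 1 reports the constants for $\Gamma_G=\Gamma_S=\Gamma$ and $\Gamma_{GS}=1$. The bias rows are per unit of $\varepsilon_0$, with shocks that do not depend on $U$.

**Table 1: Worst-case constants**

| $\Gamma$ | 1.5 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| DiD bias (no exposure shock), $t$ | 0.101 | 0.172 | 0.268 | 0.382 | 0.500 |
| DDD bias, $2t^2$ | 0.020 | 0.059 | 0.144 | 0.292 | 0.500 |
| Paired parameter $\Lambda$ | 1.17 | 1.56 | 2.78 | 6.76 | 20.75 |

For the flexible-term saving ratio in event year 5, Liu (2026) reports an estimate of $0.136$ with a 95% half-width of $0.056$. Take the illustrative values $\Gamma_G=\Gamma_S=2$, $\Gamma_{GS}=1$, $\varepsilon_0=0.5$ and $\varepsilon_G=\varepsilon_S=0.1$. Then $W=0.064$, and the interval of Section 4.1 is $[0.016,0.256]$.

Bounding the two DiD comparisons separately would give $[-0.126,0.398]$, so the product bound changes the conclusion. The odds-ratio parameter also matters. Raising $\Gamma_{GS}$ to $1.1$ gives $W=0.088$, and the interval then contains zero.

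## 6 Conclusion

We obtained the exact worst-case bias of covariate-adjusted DDD under an omitted covariate of bounded influence. Absent a hidden selection interaction, the two selection strengths multiply in the bias that runs through the common trend. This gives a precise sense in which DDD can be more credible than DiD. Further differences help only up to a point, which we located for equal weak selection.

We did not find an exact formula for $k\ge3$, and our bounds do not use additional pre-treatment periods. Both are natural next steps.

# Appendix

## A Auxiliary Lemmas

For a finite signed measure $\lambda$, let $\|\lambda\|$ be the total mass of $|\lambda|$. On the real line, let $\widehat\lambda(\xi)=\int e^{i\xi x}\lambda(dx)$. Write $\sigma(x)=1/(1+e^{-x})$. We use three standard facts.

- **(F1)** Tilting by $\theta$ multiplies the odds of any event by at most $e^{\operatorname{osc}\theta}$.
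- **(F2)** If $\lambda$ has total mass zero, then $|\int m\,d\lambda|\le\frac12\|\lambda\|\operatorname{osc}m$.
- **(F3)** $\sigma(x)-\frac12=\int_0^\infty\sin(\xi x)/\sinh(\pi\xi)\,d\xi$.

**Lemma 1.** Let $\operatorname{osc}\theta_j\le\gamma_j$ with $\gamma_j>0$, for $j=1,\dots,k$. Then $P$ has an extension $\widetilde P$ carrying $V\in\{0,1\}^k$ such that, for every $d\in\{0,1\}^k$, the $U$-marginal of $\widetilde P^{\sum_jd_j\gamma_jV_j}$ is $P^{\sum_jd_j\theta_j}$.

**Lemma 2.** If $\operatorname{osc}\theta\le\gamma$ with $\gamma>0$, and $q_0,q_1\ge0$, then

$$\|q_1P^\theta-q_0P\|\le\frac{(q_0+q_1)\cosh(\gamma/2)-2\sqrt{q_0q_1}}{\sinh(\gamma/2)}.$$

In particular, $\|P^\theta-P\|\le2\tanh(\gamma/4)$.

**Lemma 3** (Product Inequality). If $\operatorname{osc}\theta_j\le\gamma_j$ and $t_j=\tanh(\gamma_j/4)$, then

$$\|P^{\theta_1+\theta_2}-P^{\theta_1}-P^{\theta_2}+P\|\le4t_1t_2 .$$

**Lemma 4.** For $a,b\in\{-1,1\}$, let $P_{ab}=P^{(a\theta_1+b\theta_2+ab\theta_3)/2}$, with $\operatorname{osc}\theta_j\le\gamma_j$ and $t_j=\tanh(\gamma_j/4)$. Then

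$$\Big\|\sum_{a,b}ab\,P_{ab}\Big\|\le4\,\frac{t_3+t_1t_2}{1+t_1t_2t_3}.$$

**Lemma 5.** Let $Y\sim F$ have mean $\mu$ and mean absolute deviation $M$ about its median. Let $U\sim P$, and let $f$ satisfy $\int f\,dP=\mu$ and $\operatorname{osc}f\le M$. Then some coupling of $P$ and $F$ has $\mathbb E[Y\mid U]=f(U)$.

**Lemma 6.** For $\gamma>0$, let $\Delta_\gamma=\delta_{\gamma/2}-\delta_{-\gamma/2}$ and $s_\gamma(\omega)=2\sin(\min(\gamma\omega,\pi)/2)$. For each integer $N\ge0$ there is a signed measure $\lambda_{\gamma,N}$ such that

$$\widehat\lambda_{\gamma,N}=\widehat\Delta_\gamma\ \text{ on }[-N,N],\qquad \|\lambda_{\gamma,N}\|=s_\gamma(N).$$

It equals $\Delta_\gamma$ when $N\ge\pi/\gamma$. Moreover, for every real $x_0$,

$$\Big|\int\sigma(x-x_0)\,(\lambda_{\gamma,N+1}-\lambda_{\gamma,N})(dx)\Big|\le2s_\gamma(N+1)e^{-\pi N}.$$

## B Proof of Theorems

**Proof of Theorem 1.** Index the subgroups by $a=2g-1$ and $b=2s-1$. Fix $x$, and let $P_{ab}$ and $\mathbb E_{ab}$ refer to the law of $U$ given $X=x$ in subgroup $(a,b)$. By Bayes' rule, $P_{ab}=P^{(a\theta_G+b\theta_S+ab\theta_{GS})/2}$, where $P$ is the law of $U$ given $x$, reweighted by $(\prod_{g,s}p_{gs})^{1/4}$.

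In the untreated subgroups, $\mu_{ab}(x)=\mathbb E_{ab}\nu_{ab}$. The conditional effect on the treated is $\mu_{11}(x)-\mathbb E_{11}\nu_{11}$. The bias at $x$ is therefore

$$\sum_{a,b}ab\,\mathbb E_{ab}\nu_{ab}=\sum_{a,b}ab\,\mathbb E_{ab}m_0+\frac12\sum_{a,b}b\,\mathbb E_{ab}m_G+\frac12\sum_{a,b}a\,\mathbb E_{ab}m_S.\tag{1}$$

Lemma 4 gives $\|\sum ab\,P_{ab}\|\le4\rho_{GS}$. Any two of the signs $a,b,ab$ index the four subgroups, and their product is the third. Relabeling therefore gives $\|\sum b\,P_{ab}\|\le4\rho_S$ and $\|\sum a\,P_{ab}\|\le4\rho_G$. By (F2), (1) is at most $W$ in absolute value. Averaging over $X$ in the treated subgroup proves the bound.

For attainment, let $U=(u_1,u_2)\in\{-1,1\}^2$ have the following law in subgroup $(a,b)$, at every $x$:

$$\begin{aligned}P_{ab}(u)&=\frac{(1+at_Gu_1)(1+bt_Su_2)(1+abt_{GS}u_1u_2)}{4(1+t_Gt_St_{GS})}\\&=\tfrac14\big(1+a\rho_Gu_1+b\rho_Su_2+ab\rho_{GS}u_1u_2\big).\end{aligned}$$

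Combine this with any law of $(X,G,S)$ that has overlap. Up to functions of $x$, we get $\theta_G=\gamma_Gu_1/2$, $\theta_S=\gamma_Su_2/2$ and $\theta_{GS}=\gamma_{GS}u_1u_2/2$. So Assumption 3(1) holds. For $r\in[-1,1]$, set

$$m_0=c_0(x)+\tfrac12r\varepsilon_0u_1u_2,\qquad m_G=c_G(x)+\tfrac12r\varepsilon_Gu_2,\qquad m_S=c_S(x)+\tfrac12r\varepsilon_Su_1.$$

Assumption 3(2) holds, and (1) equals $rW$. Taking $r=1$ and $\Delta Y(0)=\nu_{GS}(X,U)$ completes (I).

For (II), use the observed law of $(X,G,S)$. Choose the three intercepts so that $\mathbb E_{ab}\nu_{ab}=\mu_{ab}(x)$ in the three untreated subgroups. This linear system is nonsingular. Each $\nu_{ab}$ has oscillation at most $\varepsilon_0+(\varepsilon_G+\varepsilon_S)/2$. In each untreated subgroup, Lemma 5 then couples $U$ with the observed law of $\Delta Y$ so that the conditional mean is $\nu_{ab}$. The coupling is explicit and measurable in $x$.

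In the treated subgroup, draw $\Delta Y(1)$ from its observed conditional law and set $\Delta Y(0)=\nu_{11}(X,U)$. Elsewhere set $\Delta Y(1)=\Delta Y(0)$. This distribution reproduces the data, satisfies Assumptions 1–3, and has $\tau=\tau^{DDD}-rW$. ∎

**Proof of Corollary 1.** When $m_G\equiv0$, the DiD bias at $x$ is the difference in the mean of $m_0+m_S/2$ between the exposed eligible and unexposed eligible subgroups. Their laws of $U$ differ by the tilt $\theta_G+\theta_{GS}$. Lemma 2 and (F2) give the bound $(\varepsilon_0+\varepsilon_S/2)\tanh\{(\gamma_G+\gamma_{GS})/4\}$, which is the stated expression.

To attain it, take a binary $U$ with $\theta_G=\gamma_GU$, $\theta_{GS}=\gamma_{GS}U$, $\theta_S=0$, $m_0=\varepsilon_0U$ and $m_S=\varepsilon_SU$. Give it log-odds $-(\gamma_G+\gamma_{GS})/2$ in the unexposed eligible subgroup.

The DDD value follows from the proof of Theorem 1 with $\varepsilon_G=0$ and $c_G=0$. Finally, $2t_S<1$ if and only if $\Gamma_S<9$. ∎

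**Proof of Theorem 2.** *Part (I).* The terms $m_A(x)$ cancel in the alternating sum. The bias at $x$ is thus $\sum_d(-1)^{k-|d|}\int m_0\,dP^{\sum_jd_j\theta_j}$, where $P$ is the law of $U$ in subgroup $d=0$. Its absolute value is at most $\varepsilon B$.

By Lemma 1, we may take $\theta_j=\gamma_jV_j$ in the definition of $B$. We may also replace $m$ by its conditional mean given $V$, which is the same under every tilt. So $B$ is the maximum of a continuous function on a compact set. Take a maximizer $(P,\theta,m)$, give $U$ the law $P^{\sum_jd_j\theta_j}$ in subgroup $d$, and set $m_0=c(x)+r\varepsilon m$ with $r\in[-1,1]$. The $2^k-1$ functions $c$ and $m_A$ can match all untreated means. Conclude with Lemma 5 as in Theorem 1.

*Part (II), upper bound.* Write $s_j=s_{\gamma_j}$, $\lambda_{j,N}=\lambda_{\gamma_j,N}$ and $\psi(\omega)=e^{-\pi\omega}\prod_js_j(\omega)$. After the reduction above, define for $x\in\mathbb R^k$

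$$F(x)=\int m\,dP^{\sum_j(x_j+\gamma_j/2)V_j}.$$

The quantity to be bounded is $\int F\,d(\bigotimes_j\Delta_{\gamma_j})$. Since $V_j$ is binary, $F$ has the form $\alpha+\beta\sigma(x_j-x_0)$ in the variable $x_j$. Here $\alpha,\beta,x_0$ depend on the other variables, and $|\beta|\le1$.

We have $\lambda_{j,0}=0$, and $\lambda_{j,N}=\Delta_{\gamma_j}$ for large $N$. Telescoping first in $N$ and then in $j$ gives the finite sum

$$\bigotimes_j\Delta_{\gamma_j}=\sum_{N\ge0}\sum_{j=1}^k\Big(\bigotimes_{i<j}\lambda_{i,N+1}\Big)\otimes(\lambda_{j,N+1}-\lambda_{j,N})\otimes\Big(\bigotimes_{i>j}\lambda_{i,N}\Big).$$

In each term, integrate $F$ over $x_j$ first. The middle factor has total mass zero, so $\alpha$ drops out, and Lemma 6 bounds the result by $2s_j(N+1)e^{-\pi N}$. Each remaining factor has norm at most $s_i(N+1)$. Hence

$$B\le2ke^\pi\sum_{N\ge1}\psi(N).$$

Each $s_j$ is concave and vanishes at zero. For $N\ge k$, this gives

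$$\psi(N)\le\psi(k)e^{-\pi(N-k)}(N/k)^k\le\Psi e^{-(\pi-1)(N-k)}.$$

The sum is therefore at most $(k+1)\Psi$, and $2e^\pi<47$.

*Part (II), lower bound.* Fix $\omega>0$ and put $g_j=\min(\gamma_j,\pi/\omega)$. Let $U$ be binary with log-odds $x-\sum_jg_j/2$. Take $\theta_j=g_jU$, and $m=U$ or $m=1-U$. Then $B\ge\sup_x|H(x)|$, where $H$ is the result of applying centered differences with steps $g_1,\dots,g_k$ to $\sigma$. By (F3),

$$H(x)=\int_0^\infty Q(\xi)\sin\Big(\xi x+\frac{k\pi}2\Big)d\xi,\qquad Q(\xi)=\frac{\prod_j2\sin(g_j\xi/2)}{\sinh(\pi\xi)},$$

and $Q$ is integrable. Let $\eta=\omega/(4k)$ and $\omega_0=\omega-\eta$. Let $K$ be the Fejér probability density, with $\widehat K(\xi)=(1-|\xi|/\eta)_+$. Since $\omega_0\ge\eta$, we have $\widehat K(\xi+\omega_0)=0$ for $\xi\ge0$. Thus

$$\begin{aligned}\sup_x|H(x)|&\ge\int H(x)\sin\Big(\omega_0x+\frac{k\pi}2\Big)K(x)\,dx\\&=\frac12\int_0^\infty Q(\xi)\widehat K(\xi-\omega_0)\,d\xi\ \ge\ \frac\eta2\min_{[\omega-2\eta,\,\omega]}Q .\end{aligned}$$

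On this interval, concavity gives $2\sin(g_j\xi/2)\ge(1-\frac1{2k})s_j(\omega)$. Also $(1-\frac1{2k})^k\ge\frac12$ and $\sinh(\pi\xi)\le\pi\omega e^{\pi\omega}$. Hence $Q\ge\psi(\omega)/(2\pi\omega)$ there, and $B\ge\psi(\omega)/(16\pi k)$. Take the supremum over $\omega$ and use $16\pi<51$. ∎

**Proof of Corollary 2.** With $\varphi=\gamma\omega$, $\log\Psi$ is the maximum over $\varphi\in(0,\pi]$ of $k\log(2\sin(\varphi/2))-\pi\varphi/\gamma$. This function is concave and is maximized at $\tan(\varphi/2)=y$, which gives the formula for $\Psi$. Since $I'(y)=-\log(2y/\sqrt{1+y^2})$, the function $I$ increases up to $y=1/\sqrt3$ and then decreases. Its maximum is $\pi/6$.

Taking $\varphi=\pi/2$ in Theorem 2 gives $B_k\ge2^{k/2}e^{-\pi^2/(2\gamma)}/(51k)$, which proves divergence. For $k>10/\gamma$, this bound is at least $e^{-\pi^2/(3\gamma)}e^{0.18k}/(51k)$. For small $\gamma$, that exceeds $e^{-\pi^2/(3\gamma)+1/\gamma}$.

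For $k\le10/\gamma$, Theorem 2 gives $\log B_k=-2\pi I(y)/\gamma+O(\log(1/\gamma))$ uniformly. At $k=\lceil2\pi/(\sqrt3\gamma)\rceil$, we have $I(y)=\pi/6-O(\gamma^2)$. This gives the minimum value. It also forces $I(y)\to\pi/6$, and hence $y\to1/\sqrt3$, along any sequence of minimizers. ∎

**Proof of Theorem 3.** Condition on all $(X,G,S)$, so that the quadruples are fixed and independent. Under $H_0$ the shocks cancel, and $Z_i=R_{i,11}+R_{i,00}-R_{i,10}-R_{i,01}$. By Assumption 5, the law of $(U,R)$ in subgroup $(a,b)$ is the tilt of a common law by $(a\theta_G+b\theta_S+ab\theta_{GS})/2$.

Label the units of a quadruple $1,\dots,4$ at random, and condition on their values of $(U,R)$. An assignment of labels to subgroups has probability proportional to the product of the four tilting factors. Condition further on the unordered split into the concordant pair ($ab=1$) and the discordant pair, say $\{1,2\}$ and $\{3,4\}$. This fixes $|Z_i|$.

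For $j\in\{G,S\}$, put $\delta_j=\theta_j(U_1)-\theta_j(U_2)$ and $\delta_j'=\theta_j(U_3)-\theta_j(U_4)$. Summing over the assignments within each pair, the odds that $\{1,2\}$ is the concordant pair are

$$\frac{\cosh\frac{\delta_G+\delta_S}2}{\cosh\frac{\delta_G-\delta_S}2}\cdot\frac{\cosh\frac{\delta'_G-\delta'_S}2}{\cosh\frac{\delta'_G+\delta'_S}2}\cdot e^{\theta_{GS}(U_1)+\theta_{GS}(U_2)-\theta_{GS}(U_3)-\theta_{GS}(U_4)}.\tag{2}$$

Use the identity

$$\frac{\cosh(v+w)}{\cosh(v-w)}=\frac{1+\tanh v\tanh w}{1-\tanh v\tanh w}.$$

It shows that each of the first two factors is at most $(\Gamma_G\Gamma_S+1)/(\Gamma_G+\Gamma_S)$. The third is at most $\Gamma_{GS}^2$. The same bound holds with the pairs exchanged. So the signs of the nonzero $Z_i$ are conditionally independent, each with odds at most $\Lambda$. This proves the stochastic bound, which survives averaging down to the conditioning in the statement.

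For sharpness, take four types with

$$\theta_G=(\gamma_G,0,\gamma_G,0),\quad\theta_S=(\gamma_S,0,0,\gamma_S),\quad\theta_{GS}=(\gamma_{GS},\gamma_{GS},0,0),\quad R=(1000,100,10,1).$$

The event $|Z_i|=1089$ has positive probability. It occurs exactly when the two pairs consist of types $\{1,2\}$ and $\{3,4\}$. On this event, (2) shows that the odds of $Z_i>0$ equal $\Lambda$. ∎

## C Proof of Lemmas

**Proof of Lemma 1.** Shift $\theta_j$ so that $0\le\theta_j\le\gamma_j$. Given $U$, let the $V_j$ be independent Bernoulli variables with means $(e^{\theta_j(U)}-1)/(e^{\gamma_j}-1)$. Then $\mathbb E[e^{\sum_jd_j\gamma_jV_j}\mid U]=e^{\sum_jd_j\theta_j(U)}$ for every $d$. ∎

**Proof of Lemma 2.** Let $\Gamma=e^\gamma$. For an event $A$, put $v=1+(\Gamma-1)P(A)$. By (F1), $P^\theta(A)\le\Gamma P(A)/v$. By the arithmetic–geometric mean inequality,

$$q_1P^\theta(A)-q_0P(A)\le\frac{\Gamma q_1(1-1/v)-q_0(v-1)}{\Gamma-1}\le\frac{\Gamma q_1+q_0-2\sqrt{\Gamma q_0q_1}}{\Gamma-1}.$$

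The norm equals twice the supremum of the left side over $A$, minus $q_1-q_0$. It is therefore at most

$$\frac{(\Gamma+1)(q_0+q_1)-4\sqrt{\Gamma q_0q_1}}{\Gamma-1}.$$

Divide the numerator and denominator by $2\sqrt\Gamma$. ∎

**Proof of Lemma 3.** The claim is trivial if some $\gamma_j=0$. Taking marginals cannot increase the norm, so by Lemma 1 we may assume $\theta_1=\gamma_1V$ with $V$ binary. If $V$ is degenerate, the measure is zero.

*Step 1: condition on $V$.* Write $P_{gs}=P^{g\theta_1+s\theta_2}$. The law $R_{s,v}=P_{gs}(\cdot\mid V=v)$ does not depend on $g$, and $R_{1,v}$ is the tilt of $R_{0,v}$ by $\theta_2$. With $q_s=P_{1s}(V=1)-P_{0s}(V=1)$,

$$P_{11}-P_{01}-P_{10}+P_{00}=(q_1R_{1,1}-q_0R_{0,1})-(q_1R_{1,0}-q_0R_{0,0}).$$

Let $C=\cosh(\gamma_2/2)$. By Lemma 2, the norm is at most

$$\frac{2\{C(q_0+q_1)-2\sqrt{q_0q_1}\}}{\sinh(\gamma_2/2)}.\tag{3}$$

*Step 2: relate $q_0$ and $q_1$.* Write the log-odds of $V=1$ under $P_{0s}$ as $2h_s-\gamma_1/2$. By (F1), $|h_1-h_0|\le\gamma_2/2$. With $\ell=\gamma_1/4$,

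$$q_s=\frac{\tanh(h_s+\ell)-\tanh(h_s-\ell)}2=\frac{\sinh\ell\cosh\ell}{\cosh^2\ell+\sinh^2h_s}=t_1\operatorname{sech}^2H_s,$$

where $H_s=\operatorname{arsinh}(\sinh h_s/\cosh\ell)$. The map $h\mapsto H$ has derivative $\cosh h/\sqrt{\cosh^2\ell+\sinh^2h}\le1$. Hence $C_0:=\cosh(H_1-H_0)\le C$.

*Step 3: a scalar inequality.* Put $z_s=\tanh H_s$ and $p=\operatorname{sech}H_0\operatorname{sech}H_1$. The addition formulas give $z_0z_1=1-C_0p$ and $(z_1-z_0)^2=(C_0^2-1)p^2$. Therefore

$$\begin{aligned}\frac C2(z_0^2+z_1^2)+p&\ge\frac{C_0}2(z_0^2+z_1^2)+p=C_0+(C_0^2-1)\Big(\frac{C_0p^2}2-p\Big)\\&\ge C_0-\frac{C_0^2-1}{2C_0}=\frac{C_0^2+1}{2C_0}\ge1 .\end{aligned}$$

Since $q_s=t_1(1-z_s^2)$ and $\sqrt{q_0q_1}=t_1p$, this says that $C(q_0+q_1)-2\sqrt{q_0q_1}\le2t_1(C-1)$. Substitute into (3) and use $(C-1)/\sinh(\gamma_2/2)=t_2$. ∎

**Proof of Lemma 4.** The norm equals $\sum_{a,b}\int abz\,dP_{ab}$ for some function $z$ with values in $\{-1,1\}$. Let $P^\circ_{ab}=P^{(a\theta_1+b\theta_2)/2}$ and $e_{ab}=\int abz\,dP^\circ_{ab}$. Lemma 3, applied to the base measure $P^\circ_{-1,-1}$, gives $\frac14\sum e_{ab}\le t_1t_2$.

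The measure $P_{ab}$ is a tilt of $P^\circ_{ab}$ by a function with oscillation at most $\gamma_3/2$. Applying (F1) to the event $\{abz=1\}$ gives

$$\int abz\,dP_{ab}\le M(e_{ab}),\qquad M(e)=\frac{e+t_3}{1+t_3e}.$$

The function $M$ is increasing and concave on $[-1,1]$. By Jensen's inequality, $\sum M(e_{ab})\le4M(t_1t_2)$. ∎

**Proof of Lemma 5.** The case $M=0$ is trivial. Let $\chi(y)$ be the sign of $y$ minus the median. Choose its value at the median in $[-1,1]$ so that $\int\chi\,dF=0$. Then $\int y\chi(y)\,dF=M$. Since $|f-\mu|\le M$, the measure

$$\{1+(f(u)-\mu)\chi(y)/M\}\,P(du)F(dy)$$

is nonnegative. It has marginals $P$ and $F$ and conditional mean $f(u)$. ∎

**Proof of Lemma 6.** Set $\lambda_{\gamma,0}=0$, and set $\lambda_{\gamma,N}=\Delta_\gamma$ for $N\ge\pi/\gamma$. For $0<N<\pi/\gamma$, let $x_n=(n+\frac12)\pi/N$ for $n\ge0$, so that $x_n>\gamma/2$. The functions $\sin(x_n\xi)$ form an orthogonal basis of $L^2[0,N]$. In this basis, $2\sin(\gamma\xi/2)$ has coefficients

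$$b_n=(-1)^n\,\frac{2\gamma\cos(\gamma N/2)}{N(x_n^2-\gamma^2/4)}.$$

They are absolutely summable, so $2\sin(\gamma\xi/2)=\sum_nb_n\sin(x_n\xi)$ at every point of $[-N,N]$. Setting $\xi=N$ gives $\sum_n|b_n|=2\sin(\gamma N/2)$. Since $\widehat\Delta_\gamma(\xi)=2i\sin(\gamma\xi/2)$, the measure $\lambda_{\gamma,N}=\frac12\sum_nb_n(\delta_{x_n}-\delta_{-x_n})$ has the required properties.

Now let $\zeta=\lambda_{\gamma,N+1}-\lambda_{\gamma,N}$. Then $\|\zeta\|\le2s_\gamma(N+1)$ and $\widehat\zeta=0$ on $[-N,N]$. For $N=0$, the last claim follows from (F2).

For $N\ge1$, integrate (F3) against $\zeta$. Fubini's theorem applies because $\int_0^\infty|\sin\xi x|/\sinh(\pi\xi)\,d\xi=O(\log(2+|x|))$ and $b_n=O(n^{-2})$. We obtain

$$\Big|\int\sigma(x-x_0)\,\zeta(dx)\Big|\le\|\zeta\|\int_N^\infty\frac{d\xi}{\sinh(\pi\xi)}\le\|\zeta\|e^{-\pi N}.\qquad∎$$
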